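# PENALIZED LIKELIHOOD REGRESSION: THE TWO HALVES OF THE SYMMETRIZED KULLBACK-LEIBLER DISTANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask what eigenvalue conditions alone imply for penalized likelihood regression in a regular exponential family, when the true function has finite roughness. The two halves of the symmetrized Kullback-Leibler distance behave differently. Averaged over the design points, the reverse half always has the classical rate, with no bound on the variance function, the eigenfunctions or the kernel. The forward half is $O_p(n^{-1/2})$ at the classical smoothing parameter, and logistic examples show that this exponent cannot be improved. The integrated distance has the classical rate outside a set of vanishing design probability. The main tool is a sharp inequality for the penalized likelihood ratio that involves only the Fisher information at the truth.

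*Key words and phrases:* Likelihood ratio, penalized likelihood, rate of convergence, reverse Kullback-Leibler distance.

## 1. Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$, where $x$ has density $f$ on a domain $\mathcal X$ and $y|x$ has density $\exp\{y\eta_0(x)-b(\eta_0(x))+c(y)\}$. The family is regular: the natural parameter space $\Theta$ is an open interval on which $\ddot b>0$, and $b=\infty$ elsewhere. The estimate $\hat\eta$ minimizes

$$-\frac1n\sum_{i=1}^n\{y_i\eta(x_i)-b(\eta(x_i))\}+\frac\lambda2J(\eta) \tag{1}$$

over a Hilbert space $\mathcal H$ containing $\eta_0$, where $J$ is a quadratic roughness penalty. Write $\mu=\dot b(\eta)$, $v_0=\ddot b(\eta_0)$ and $V(h)=\int h^2v_0f\,dx$. Let $P$ denote integration against $f$, and $P_n$ the sample average.

Gu and Qiu (1994) showed that $V(\hat\eta-\eta_0)$ and the symmetrized Kullback-Leibler distance $P\{(\hat\eta-\eta_0)(\hat\mu-\mu_0)\}$ are $O_p(\varepsilon_n)$, where

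$$\varepsilon_n=\lambda+n^{-1}\lambda^{-1/r}.$$

They assumed $\lambda\to0$, $n\lambda^{2/r}\to\infty$, and four conditions. Conditions A.1 and A.2 say that $J$ has eigenvalues of order $\nu^r$ relative to $V$. Condition A.3 keeps the fitted variances comparable to $v_0$, and A.4 bounds fourth moments of the eigenfunctions. They regarded the first pair as intrinsic to smoothing, and the second as plausible but hard to verify.

What does the first pair give by itself? To answer, split the loss as

$$(\hat\eta-\eta_0)(\hat\mu-\mu_0)=K(\hat\eta,\eta_0)+K(\eta_0,\hat\eta),$$

where $K(\eta,\eta')=(\eta-\eta')\dot b(\eta)-b(\eta)+b(\eta')$. The first term, an expectation under the fitted law, is the *reverse* half. The second is the *forward* half. Under A.1 and A.2, as $n\to\infty$ and $\lambda\to0$, we prove the following.

* $P_nK(\hat\eta,\eta_0)=O_p(\varepsilon_n)$, however fast $\lambda$ decreases (Theorem 2).
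* If $\varepsilon_n\to0$, both conclusions of Gu and Qiu hold once a set of vanishing design probability is removed from the integrals (Theorem 3).
* For $\lambda\asymp n^{-r/(r+1)}$, the worst-case exponent of $P_nK(\eta_0,\hat\eta)$ is $1/2$ instead of $r/(r+1)$. Without A.3, both conclusions of Gu and Qiu can fail, even when A.4 holds (Theorem 4).

The earlier analyses known to us need conditions beyond the eigenvalues. This is true of the general theory of Cox and O'Sullivan (1990), and of Mammen and van de Geer (1997), who work in a Sobolev space on an interval. Shang and Cheng (2013) assume uniformly bounded eigenfunctions. Kalogridis (2026), for M-estimation, uses the supremum of a regularized kernel. Closest to our rates are Bach (2010) and Marteau-Ferey, Ostrovskii, Bach and Rudi (2019). They bound the forward half through the Hessian at the truth, assuming self-concordance, bounded features and a lower bound on $n$ in terms of $\lambda$.

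Our argument goes through the likelihood ratio. Chardon, Pathak and Zhivotovskiy (2026) show that the unpenalized logistic ratio can exceed its classical order by a logarithmic factor. Chowdhury, Saux, Maillard and Gopalan (2023) treat general finite dimensional families through an information gain that depends on the whole cumulant function. Akhavan, Shidani, Ayoub and Janz (2025) give variance-weighted bounds for logistic regression with bounded features. The bound on the expected ratio in Theorem 1 depends only on second moments of the score, and is the best of its form.

For illustration we use cubic spline logistic regression on the whole line, with $J(\eta)=\int_{\mathbb R}\ddot\eta^2dx$ and $f(x)\le Ce^{-|x|}$. This covers a normal covariate.

## 2. Asymptotic Analysis

### 2.1. Smoothness assumptions

We take $V+J$ as the square norm of $\mathcal H$, and assume that evaluation is continuous. The complete continuity condition of Gu and Qiu is stated here in its spectral form.

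**Assumption A.1.** $\mathcal H$ has a basis $\phi_1,\phi_2,\dots$ that is orthonormal for $V$ and orthogonal for $J$, with $J(\phi_\nu)=\rho_\nu\uparrow\infty$.

**Assumption A.2.** For some $M\ge0$, $c>0$ and $r>1$, we have $\rho_\nu=0$ for $\nu\le M$ and $\rho_\nu\ge c\nu^r$ for $\nu>M$.

Gu and Qiu also impose a matching upper bound on $\rho_\nu$. Their other two conditions are assumed below only where mentioned.

* A.3 requires $c_1v_0\le\ddot b(\eta)\le c_2v_0$ on $\mathcal X$, with positive constants, for all $\eta$ in a convex set containing $\eta_0$, $\hat\eta$ and a linear approximation to $\hat\eta$.
* A.4 requires $\sup_{\nu,\nu'}P(\phi_\nu^2\phi_{\nu'}^2v_0^2)<\infty$.

In the spline example, suppose $h$ and $\dot h$ vanish at the points $\pm4\log(k/i)$, $1\le i\le k$. Taylor's formula and the Cauchy-Schwarz inequality on each resulting interval give $V(h)\le C'k^{-4}J(h)$. Hence A.1 and A.2 hold with $M=2$ and $r=4$, for every $\eta_0$ of finite roughness. The kernel is unbounded. Also, A.3 would force $\hat\eta-\eta_0$ to be bounded on $\mathbb R$ (see the proof of Corollary 1), although $\hat\eta$ is linear beyond the data.

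### 2.2. A likelihood ratio inequality

For $s\ge0$ define

$$\psi(s)=\frac12\min_{0\le u<1}\{s(1-u)^2-\log(1-u^2)\}.$$

This function is concave, and $\psi(s)=\frac14\log s+O(1)$ as $s\to\infty$. Taking $u=s/(1+s)$ and using $\log(1+u)\ge u/(1+u)$ gives

$$\psi(s)\le\tfrac12\log(1+s). \tag{2}$$

**Theorem 1.** *Let $X$ be a random vector in $\mathbb R^d$ with $s_\nu=EX_\nu^2<\infty$. Put $\Lambda(\theta)=\log Ee^{\langle\theta,X\rangle}$ and*

$$W=\sup_\theta\{\langle\theta,X\rangle-\Lambda(\theta)-|\theta|^2/2\}.$$

(a) *For all $u_1,\dots,u_d\in[0,1)$,*

$$E\exp\Big\{\frac W2-\frac14\sum_\nu(1-u_\nu)^2X_\nu^2\Big\}\le\prod_\nu(1-u_\nu^2)^{-1/4}. \tag{3}$$

*Consequently $EW\le\sum_\nu\psi(s_\nu)$.*

(b) *For each $s>0$, the supremum of $EW/d$ over all $d$ and all centered $X$ with covariance $sI$ is $\psi(s)$.*

(c) *There are fixed-design Poisson regressions whose score vectors $X$ satisfy $\min_\nu s_\nu\to\infty$ and $EW/\sum_\nu\psi(s_\nu)\to1$.*

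The proof is in §2.5. When $X$ is the score of an exponential family, $W$ is the log likelihood ratio maximized with a ridge penalty centered at the truth. For independent centered normal coordinates, $EW=\frac12\sum s_\nu/(1+s_\nu)$, half the usual effective dimension. By part (c), no constant multiple of that quantity bounds $EW$ in all Poisson regressions.

### 2.3. The reverse half and the integrated distance

Put $\delta=\hat\eta-\eta_0$ and $e_i=y_i-\mu_0(x_i)$. The log likelihood ratio of $\eta_0+h$ to $\eta_0$ is $\ell(h)=\sum_i\ell_i(h(x_i))$, where

$$\ell_i(t)=e_it-\log E(e^{te_i}\mid x_i).$$

Let $\bar h$ be the component of $h$ in the span of $\phi_1,\dots,\phi_M$. The first lemma controls this unpenalized component.

**Lemma 1.** *Under A.1 and A.2 there are $c_0>0$ and $C_n=O_p(1)$ such that, with probability tending to one,*

$$\ell(h)/n\le C_n\{1+J^{1/2}(h)\}-c_0V^{1/2}(\bar h)\quad\text{for all }h\in\mathcal H.$$

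*If $M=0$, this holds almost surely for every $n$.*

**Proof.** Let $\ell_i^*=\sup_t\ell_i(t)\ge0$. Chernoff's bound on each tail of $e_i$ gives $\Pr(\ell_i^*>z\mid x_i)\le2e^{-z}$, so $E\ell_i^*\le2$. Since also $\ell_i(t)\le e_it$, we have $\ell_i(t)\le\ell_i^*-(e_it)_-$, where $a_-=\max(-a,0)$.

With $R=\sum_{\nu>M}\phi_\nu^2/\rho_\nu$ we have $|h-\bar h|^2\le RJ(h)$. Hence

$$\ell(h)/n\le P_n\ell^*+J^{1/2}(h)P_n(|e|R^{1/2})-P_n(e\bar h)_-.$$

The first two averages are $O_p(1)$, because $E(e^2R)=\sum_{\nu>M}1/\rho_\nu<\infty$. The mean $E(e\bar h)_-=\frac12E|e\bar h|$ is a norm on the finite dimensional null space. The uniform law of large numbers on its unit sphere completes the proof. ∎

On the event of Lemma 1, the functional (1) is coercive. It is also convex and lower semicontinuous, so $\hat\eta$ exists.

**Theorem 2.** *Assume A.1 and A.2. If $M=0$, then for every $n\ge1$ and $\lambda>0$,*

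$$E\Big\{P_nK(\hat\eta,\eta_0)+\frac\lambda2J(\hat\eta)\Big\}\le\frac\lambda2J(\eta_0)+\frac1n\sum_\nu\psi\Big(\frac1{\lambda\rho_\nu}\Big). \tag{4}$$

*For any $M$, as $n\to\infty$ and $\lambda\to0$, $P_nK(\hat\eta,\eta_0)+\lambda J(\hat\eta-\eta_0)=O_p(\varepsilon_n)$.*

**Proof.** As $\Theta$ is open, we may differentiate (1) at $\hat\eta$ to obtain

$$P_n\{(y-\hat\mu)h\}=\lambda J(\hat\eta,h),\qquad h\in\mathcal H. \tag{5}$$

By definition, $P_nK(\hat\eta,\eta_0)=\ell(\delta)/n-P_n\{(y-\hat\mu)\delta\}$. Using (5) and $2J(\hat\eta,\delta)=J(\hat\eta)+J(\delta)-J(\eta_0)$, we get

$$P_nK(\hat\eta,\eta_0)+\frac\lambda2J(\hat\eta)=\frac\lambda2J(\eta_0)+\frac1n\Big\{\ell(\delta)-\frac{n\lambda}2J(\delta)\Big\}. \tag{6}$$

Suppose $M=0$. For $h=\sum_{\nu\le d}h_\nu\phi_\nu$, set

$$\theta_\nu=(n\lambda\rho_\nu)^{1/2}h_\nu,\qquad X_\nu=(n\lambda\rho_\nu)^{-1/2}\sum_ie_i\phi_\nu(x_i).$$

Conditionally on the design, $\ell(h)=\langle\theta,X\rangle-\Lambda(\theta)$ and $n\lambda J(h)=|\theta|^2$. Unconditionally, $EX_\nu^2=1/(\lambda\rho_\nu)$. Apply Theorem 1 given the design, and then average using the concavity of $\psi$.

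The partial sums of any $h\in\mathcal H$ converge to $h$ at the design points, and $\ell$ is continuous where it is finite. Monotone convergence as $d\to\infty$ therefore gives

$$E\sup_{h\in\mathcal H}\Big\{\ell(h)-\frac{n\lambda}2J(h)\Big\}\le\sum_\nu\psi\Big(\frac1{\lambda\rho_\nu}\Big). \tag{7}$$

Together with (6), this proves (4).

For general $M$, let $J'(h)=J(h)+V(\bar h)/n$. Its eigenvalues $\rho'_\nu$ equal $1/n$ for $\nu\le M$ and $\rho_\nu$ otherwise. Put $D=\sum_\nu\log\{1+1/(\lambda\rho'_\nu)\}$. Comparison with an integral gives

$$D=M\log(1+n/\lambda)+O(\lambda^{-1/r})=O(n\varepsilon_n), \tag{8}$$

since $\log(1+n/\lambda)\le n\lambda+2\log(1/\lambda)$ for $\lambda\le1$.

Comparing the values of (1) at $\hat\eta$ and $\eta_0$ shows that $\ell(\delta)/n\ge-\lambda J(\eta_0)/2$. Lemma 1 then yields

$$V(\bar\delta)\le O_p(1)\{1+J(\hat\eta)\}. \tag{9}$$

Apply (7) to $J'$, and use (2), (8) and (9). The right side of (6) is at most

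$$O_p(\varepsilon_n)+O_p(\lambda/n)\{1+J(\hat\eta)\}.$$

The term in $J(\hat\eta)$ is absorbed by the left side. Using (9) once more,

$$P_nK(\hat\eta,\eta_0)+\lambda J'(\delta)=O_p(\varepsilon_n). \tag{10}$$

This proves the second assertion. ∎

To pass from $P_n$ to $P$, fix a measurable function $w>0$ such that $v_0w^2\le1$ and

$$\eta_0+t\in\Theta,\qquad v_0/2\le\ddot b(\eta_0+t)\le2v_0\qquad\text{whenever }|t|\le w.$$

Such a function exists by continuity of $\ddot b$. It can be taken constant if $\eta_0$ ranges in a compact subset of $\Theta$. In logistic regression, $w=\log2$ works for every $\eta_0$. Define $q_h=v_0\min(h^2,w^2)$, which takes values in $[0,1]$. Then

$$K(\eta_0+h,\eta_0)=\int_0^ht\,\ddot b(\eta_0+t)\,dt\ge q_h/4 \tag{11}$$

wherever $\eta_0+h\in\Theta$. The next proof uses the Gaussian perturbation method of Audibert and Catoni (2011) and Oliveira (2016).

**Lemma 2.** *Under A.1 and A.2, $E\sup_{h\in\mathcal H}\{Pq_h-8P_nq_h-2\lambda J'(h)\}\le12D/n$.*

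**Proof.** By the limiting argument used for (7), it suffices to work in the span of $\phi_1,\dots,\phi_d$. Let $\pi$ be the law of a function $g$ with independent $N(0,1/(n\lambda\rho'_\nu))$ coefficients. Since $e^{-q}\le1-q/2$ on $[0,1]$, the variable

$$U=\int\exp\{n(\tfrac12Pq_g-P_nq_g)\}\,d\pi(g)$$

has $EU\le1$. Thus $E\log U\le0$.

Let $\xi$ have independent $N(0,1/\{n(1+\lambda\rho'_\nu)\})$ coefficients. The Kullback-Leibler divergence of the law of $h+\xi$ from $\pi$ is at most $\{n\lambda J'(h)+D\}/2$. The variational formula for this divergence gives, simultaneously for all $h$,

$$\tfrac12E_\xi Pq_{h+\xi}\le E_\xi P_nq_{h+\xi}+\frac\lambda2J'(h)+\frac D{2n}+\frac{\log U}n.$$

Each of $q_h$ and $q_{h+\xi}$ is at most twice the other plus $2v_0\xi^2$. With $\sigma=v_0E_\xi\xi^2$, it follows that

$$Pq_h\le8P_nq_h+2\lambda J'(h)+8P_n\sigma+2P\sigma+\frac{2D+4\log U}n.$$

Finally, $P\sigma=n^{-1}\sum_{\nu\le d}(1+\lambda\rho'_\nu)^{-1}\le D/n$. ∎

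**Theorem 3.** *Assume A.1 and A.2, and let $n\to\infty$ and $\varepsilon_n\to0$. Then $Pq_\delta=O_p(\varepsilon_n)$. The set $S=\{|\hat\eta-\eta_0|\le w\}$ satisfies $P(S^c)=o_p(1)$, and*

$$\int_S(\hat\eta-\eta_0)^2v_0f\,dx+\int_S(\hat\eta-\eta_0)(\hat\mu-\mu_0)f\,dx=O_p(\varepsilon_n).$$

*If $\inf v_0w^2>0$, then $P(S^c)=O_p(\varepsilon_n)$.*

**Proof.** The first claim follows from Lemma 2, (8), (10) and (11). On $S$ we have $v_0\delta^2=q_\delta$ and $\delta(\hat\mu-\mu_0)\le2q_\delta$. For every $a>0$, $P(S^c)\le P(v_0w^2<a)+Pq_\delta/a$, which gives the remaining claims. ∎

In the spline example, Theorems 2 and 3 give the rate $n^{-4/5}$ for every $\eta_0$ of finite roughness. For logistic regression we can also say when the set $S^c$ need not be removed.

**Corollary 1.** *In logistic regression, under the conditions of Theorem 3, $V(\delta)$ and $P\{\delta(\hat\mu-\mu_0)\}$ are $O_p(\varepsilon_n)$ in each of the following cases:*

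(i) *A.3 holds;*

(ii) *$\eta_0$ is bounded, A.4 holds, $r>2$ and $n\lambda^{3/r}\to\infty$.*

**Proof.** Take $w=\log 2$.

(i) Along the segment from $\eta_0(x)$ to $\hat\eta(x)$, the value $|\eta|$ varies by at least $|\delta(x)|/2$. Since $e^{-|\eta|}/4\le\ddot b(\eta)\le e^{-|\eta|}$, A.3 forces $|\delta|\le2\log(4c_2/c_1)$. Both losses are then bounded by a constant multiple of $Pq_\delta$.

(ii) We have $v_0\delta^2\le(V+\lambda J)(\delta)\sum_\nu v_0\phi_\nu^2/(1+\lambda\rho_\nu)$. By A.4 the last sum has $L_2(P)$ norm $O(\lambda^{-1/r})$. Hence

$$V(\delta)\le Pq_\delta+O(\lambda^{-1/r})P(S^c)^{1/2}(V+\lambda J)(\delta).$$

The coefficient of $(V+\lambda J)(\delta)$ is $o_p(1)$, because $\varepsilon_n\lambda^{-2/r}\to0$. So $V(\delta)=O_p(\varepsilon_n)$. The other claim follows because $\delta(\hat\mu-\mu_0)\le\delta^2/4$ and $\inf v_0>0$. ∎

### 2.4. The forward half

For logistic regression, Corollary 1(i) removes A.4 from the theorem of Gu and Qiu and relaxes $n\lambda^{2/r}\to\infty$ to $n\lambda^{1/r}\to\infty$. Condition A.3 cannot be removed in the same way.

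**Theorem 4.** (a) *Under A.1 and A.2, if $\lambda\asymp n^{-r/(r+1)}$, then $P_nK(\eta_0,\hat\eta)=O_p(n^{-1/2})$.*

(b) *Let $r>1$, and let $\gamma_n>0$ tend to zero. There is a logistic model satisfying A.1, A.2 and A.4, with $M=0$, $\rho_\nu\asymp\nu^r$ and $J(\eta_0)\le1$, such that along a subsequence of sample sizes, with probability tending to one,*

$$\inf_{\lambda>0}V(\hat\eta-\eta_0)\ge\gamma_n,\qquad \inf_{\lambda>0}PK(\eta_0,\hat\eta)\ge\frac{\gamma_n}{\sqrt n},\qquad \inf_{\lambda\ge n^{-1}\log n}P_nK(\eta_0,\hat\eta)\ge\frac{\gamma_n}{\sqrt n}.$$

The proof is in §2.6. The model in (b) does not change with $n$, and the first two bounds cover every data-driven choice of $\lambda$. In this same model, the reverse half at the design points is $O_p(n^{-r/(r+1)})$ for the $\lambda$ of part (a).

### 2.5. Proof of Theorem 1

(a) The supremum defining $W$ can be taken over a fixed countable set of $\theta$ with $\Lambda(\theta)<\infty$. By monotone convergence we may take that set to be finite. Let $T=T(X)$ be a maximizer and put $L=\langle T,X\rangle-\Lambda(T)$, so that $W=L-|T|^2/2$. Primes will denote an independent copy.

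The variables $e^{\langle T,X'\rangle-\Lambda(T)}$ and $e^{\langle T',X\rangle-\Lambda(T')}$ each have mean one. Their geometric mean therefore has mean at most one:

$$E\exp\tfrac12\{L+L'-\langle T-T',X-X'\rangle\}\le1. \tag{12}$$

Put $a_\nu=(1-u_\nu)^{1/2}$ and $Z_\nu=(a_\nu X_\nu+T_\nu/a_\nu)/2$. The inequality $pq\le(p+q)^2/4$ gives

$$\langle T-T',X-X'\rangle\le|Z-Z'|^2.$$

For $B<\infty$ let $F=1\{|X|\le B\}\exp\{(L-|Z|^2)/2\}$. Both $F$ and $Z$ are bounded on $\{F>0\}$, so power series can be integrated term by term. In multi-index notation, (12) implies

$$\sum_\alpha\frac{\{E(FZ^\alpha)\}^2}{\alpha!}=E\big(FF'e^{\langle Z,Z'\rangle}\big)\le1.$$

By the Cauchy-Schwarz inequality and the series $\sum_k\binom{2k}k(u/2)^{2k}=(1-u^2)^{-1/2}$,

$$\begin{aligned}
E\Big\{F\exp\Big(\frac12\sum_\nu u_\nu Z_\nu^2\Big)\Big\}
&=\sum_\alpha\frac{(u/2)^\alpha}{\alpha!}E(FZ^{2\alpha})\\
&\le\Big\{\sum_\alpha\frac{(2\alpha)!}{(\alpha!)^2}(u/2)^{2\alpha}\Big\}^{1/2}=\prod_\nu(1-u_\nu^2)^{-1/4}.
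\end{aligned}$$

On $\{|X|\le B\}$, the integrand on the left is $\exp\frac12\{L-\sum(1-u_\nu)Z_\nu^2\}$. Moreover,

$$(1-u_\nu)Z_\nu^2=\tfrac14\{(1-u_\nu)X_\nu+T_\nu\}^2\le\tfrac12(1-u_\nu)^2X_\nu^2+\tfrac12T_\nu^2.$$

Letting $B\to\infty$ proves (3). Jensen's inequality and minimization over the $u_\nu$ give the bound on $EW$.

(b) Let $X$ be uniform on the sphere of radius $(ds)^{1/2}$. Let $u$ attain the minimum in $\psi(s)$, and put $t=s(1-u)=u/(1-u^2)$. For $\theta=tX/s$ we have $\langle\theta,X\rangle=dt$ and $|\theta|^2=dt^2/s$.

A coordinate of a uniform unit vector has density proportional to $(1-z^2)^{(d-3)/2}$. By Laplace's method, as $d\to\infty$,

$$\Lambda(\theta)/d\to\max_z\{tz+\tfrac12\log(1-z^2)\}=tu+\tfrac12\log(1-u^2).$$

Hence $\liminf EW/d\ge t(1-u)-t^2/(2s)-\frac12\log(1-u^2)=\psi(s)$.

(c) Fix positive integers $G,k,q$ and a number $m>0$, and let the integer $H$ tend to infinity. The design consists of the $n=GH^q$ points

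$$(t,z)\in\{1,\dots,G\}\times\{1/H,2/H,\dots,1\}^q,$$

each with true mean $m/n$. Put $\tau=H^2\log n$. The regressors are $\tau$ times the functions

$$t^az_j\ \ (0\le a<k,\ 1\le j\le q),\qquad t^a\ \ (0\le a\le2k),\qquad |z|^2.$$

Thus $d=kq+2k+2$, each $s_\nu$ is of order $\tau^2$, and $\sum\psi(s_\nu)\sim d\log H$.

Let $A$ be the event that the total count $N$ is at most $k$ and that the $N$ events occur at points $(t_i,z^{(i)})$ with distinct $t_i$. On $A$, let $p$ be the vector Lagrange polynomial with $p(t_i)=z^{(i)}$, and set

$$h(t,z)=\log n-\tau\Big\{|z-p(t)|^2+\prod_{i\le N}(t-t_i)^2\Big\}.$$

This is a combination of the regressors whose coefficients are bounded uniformly in $H$. It equals $\log n$ at the $N$ occupied points and is nonpositive at all other design points. So $\ell(h)\ge N\log n-Nm$. Since $W\ge0$,

$$EW\ge qE(N1_A)\log H-O(1).$$

Take $m=(1-\epsilon)k$ with $\epsilon$ small, then $k$ and $q$ large, and then $G$ large. The ratio $qE(N1_A)/d$ can thus be made arbitrarily close to one. ∎

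### 2.6. Proof of Theorem 4

(a) By (9) and (10), $(V+J)(\delta)=O_p(1)$. By (5),

$$P_nK(\eta_0,\hat\eta)\le P_n\{\delta(\hat\mu-\mu_0)\}=P_n(e\delta)-\lambda J(\hat\eta,\delta).$$

The last term is $O_p(\lambda)=o_p(n^{-1/2})$. Also

$$\{P_n(e\delta)\}^2\le(V+J)(\delta)\sum_\nu\frac{\{P_n(e\phi_\nu)\}^2}{1+\rho_\nu},$$

and the sum has mean $O(1/n)$.

(b) *The model.* Let $x$ be uniform on $(0,1)$, and let $I_j=[2^{-j},2^{1-j})$ for $j\ge1$. Integers $3\le n_1<n_2<\cdots$ will be chosen recursively. Set $\mu_0=1/n_j$ on $I_j$. Then $g_0=v_0^{1/2}\eta_0$ has a constant value $-\beta_j$ on $I_j$, where $0<\beta_j\le n_j^{-1/2}\log n_j$.

Let $\Pi_k$ average a function over the dyadic intervals of length $2^{-k}$. Define

$$Q(g)=\int g^2+\sum_{k\ge0}2^{kr}\int(g-\Pi_kg)^2,\qquad J(\eta)=Q(v_0^{1/2}\eta).$$

The Walsh functions $\omega_\nu$ diagonalize $Q$. The eigenvalues are $\rho_1=1$ and $\rho_\nu=1+\sum_{k\le l}2^{kr}$ for $2^l<\nu\le2^{l+1}$, so $\rho_\nu\asymp\nu^r$.

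Put $\phi_\nu=\omega_\nu/v_0^{1/2}$, and let $\mathcal H$ consist of the sums $\sum h_\nu\phi_\nu$ with $\sum\rho_\nu h_\nu^2<\infty$. Since $|\omega_\nu|=1$ and $r>1$, evaluation is continuous and A.1, A.2 and A.4 hold. We take each $n_j$ large enough that $\beta_jQ^{1/2}(1_{I_j})\le2^{-j}$. Then $\eta_0\in\mathcal H$ and $J(\eta_0)\le1$.

*A restriction on the fit.* Fix $j\ge2$ and let $n=n_j$. With probability at least $1-2^{1-j}$, every response with $x_i<2^{1-j}$ is zero. We work on this event.

Let $a_l$ be the Lebesgue mean of $\hat g=v_0^{1/2}\hat\eta$ on $I_l$, and $m_k$ its mean on $(0,2^{-k})$. Put $S_j=\sum_{k<j}2^{kr}$ and $\kappa_j=\beta_1/\{4(1+S_j)\}$. We claim that, for every $\lambda>0$,

$$|a_l+\beta_l|\ge\beta_l/2\ \text{ for some }l<j,\qquad\text{or}\qquad a_j\le-\kappa_j. \tag{13}$$

Let $\chi$ be the indicator of $I_j$ or of $(0,2^{-j})$. Equation (5) with $h=\chi/v_0^{1/2}$ gives $Q(\hat g,\chi)\le0$. The terms with $k\ge j$ vanish in $Q(\hat g,\chi)$. For $k<j$, we have $\Pi_k\hat g=m_k$ on both sets. So $a=\max(a_j,m_j)$ satisfies

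$$(1+S_j)a\le\sum_{k<j}2^{kr}m_k.$$

Suppose the first alternative in (13) fails, so that $a_l<-\beta_l/2$ for all $l<j$. Each $m_k$ with $k<j$ is a weighted average of $a_{k+1},\dots,a_j,m_j$, and $a_1$ has weight $1/2$ in $m_0$. Writing $a_+=\max(a,0)$, we get $m_k\le a_+$ and $m_0\le a_+-\beta_1/4$. Hence $(1+S_j)a\le S_ja_+-\beta_1/4$. This forces $a\le-\kappa_j$ and proves (13).

*Sample means.* Suppose $\lambda\ge n^{-1}\log n$. Comparing (1) at $\hat\eta$ and at $0$ gives $Q(\hat g)\le2n/\log n$. Also

$$|(P_n-P)(1_{I_l}\hat g)|^2\le Q(\hat g)\sum_\nu\rho_\nu^{-1}\{(P_n-P)(1_{I_l}\omega_\nu)\}^2.$$

The sum depends only on the design and has mean $O(1/n)$. For fixed $j$ and $l\le j$, the sample mean of $\hat g$ on $I_l$ is therefore $a_l\{1+o_p(1)\}+o_p(1)$. The errors are uniform in such $\lambda$ and in the choice of $n_{j+1},n_{j+2},\dots$.

If $n_j$ is large, then outside a further event of probability $2^{-j}$ we have $P_n(I_l)\ge2^{-l-1}$ for all $l\le j$, and the sample means satisfy (13) with $\beta_l/4$ and $\kappa_j/2$ in place of $\beta_l/2$ and $\kappa_j$.

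*The losses.* Both $(\eta-\eta_0)^2$ and $K(\eta_0,\eta)$ are convex in $\eta$, so Jensen's inequality applies on each $I_l$. Under the first alternative, the relevant loss is bounded below by a positive number depending only on $n_1,\dots,n_{j-1}$.

For the second alternative, take $n_j$ so large that $\beta_j\le\kappa_j/4$. Then $V(\delta)\ge2^{-j}\kappa_j^2/4$. Since $b\ge0$ and $b(\eta_0)\le2\mu_0$, we have $K(\eta_0,\eta)\ge\mu_0(\eta_0-\eta-2)$. On $I_j$, $\mu_0=1/n$ and $v_0\le1/n$. The forward loss, under $P$ or $P_n$, is therefore at least

$$2^{-j-1}\Big(\frac{\kappa_j}{4\sqrt n}-\frac2n\Big).$$

None of these constants depends on $n_j$, and $\gamma_n\to0$. A sufficiently large $n_j$ thus gives all three bounds with probability at least $1-3\cdot2^{-j}$. ∎

## 3. Discussion and Concluding Remarks

The two halves differ because of identity (6). Up to penalty terms, the reverse half is a likelihood ratio, and Theorem 1 controls it through the Fisher information alone. The forward half also charges the estimate for being too certain. In §2.6, an event of probability $1/n$ is never observed, and the penalty carries its fitted logit down to order $-\sqrt n$. This costs order $1/n$ in reverse distance and order $n^{-1/2}$ in forward distance. Gu and Qiu argued that A.3 is mild when $v_0$ is bounded above and away from zero, and Corollary 1(ii) supports that view. Our example lies outside that case.

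The variable $Z$ in §2.5 comes from the rotation of Minty (1962). Carlier, Pegon and Tamanini (2023) used this rotation to study the cost of entropic regularization in optimal transport. Peyré, Poon and Tron (2026) bound that cost through second moments, and Feydy et al. (2019) exploit positive definiteness of the Gibbs kernel in the same subject. The weaker bound $EW\le\frac12\sum\log(1+s_\nu)$, which suffices for our rates, also follows from the capacity of a Gaussian channel. Indeed, $W$ at $X=x$ is at most the divergence of $N(x,I)$ from the law of $X$ plus independent standard normal noise.

The sharpness statements in Theorem 1 range over models. We do not claim that the constant in (4) is attained by a fixed scalar regression satisfying A.2. The proofs also use the canonical link and a correctly specified likelihood.

## References

Akhavan, A., Shidani, A., Ayoub, A. and Janz, D. (2025). Bernstein-type dimension-free concentration for self-normalised martingales. arXiv:2507.20982.

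Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Ann. Statist.* **39**, 2766–2794.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Statist.* **4**, 384–414.

Carlier, G., Pegon, P. and Tamanini, L. (2023). Convergence rate of general entropic optimal transport costs. *Calc. Var. Partial Differential Equations* **62**, 116.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chowdhury, S. R., Saux, P., Maillard, O.-A. and Gopalan, A. (2023). Bregman deviations of generic exponential families. *Conference on Learning Theory*. arXiv:2201.07306.

Cox, D. D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.* **18**, 1676–1695.

Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A. and Peyré, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *International Conference on Artificial Intelligence and Statistics*.

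Gu, C. and Qiu, C. (1994). Penalized likelihood regression: A simple asymptotic analysis. *Statistica Sinica* **4**, 297–304.

Kalogridis, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993.

Mammen, E. and van de Geer, S. (1997). Penalized quasi-likelihood estimation in partial linear models. *Ann. Statist.* **25**, 1014–1035.

Marteau-Ferey, U., Ostrovskii, D., Bach, F. and Rudi, A. (2019). Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. *Conference on Learning Theory*. arXiv:1902.03046.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29**, 341–346.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* **166**, 1175–1194.

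Peyré, G., Poon, C. and Tron, O. (2026). Second-order geometry of optimal transport: Cost identifiability and stability. arXiv:2604.22670.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* **41**, 2608–2638.
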